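# Which secants must a self-adaptive inertial subgradient extragradient method test? A connectivity criterion and a sharp threshold for affine operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the inertial subgradient extragradient method for a monotone Lipschitz variational inequality and a quasi-nonexpansive fixed point problem with demiclosedness. The inertial and relaxation parameters are positive constants in the usual range, and the non-increasing step size is computed from secants of the operator. An algorithm of Tian and Tong measures its secant at the iterate, although it steps from the extrapolated point. This raises the question of which secants must be measured. We answer it for every fixed finite pattern of pairs among the iterates, extrapolated points and predictors. Weak convergence holds on all problems, for all sufficiently small safety factors, if and only if the extrapolated point is joined to the predictor by a chain of tested pairs that uses no point from a later iteration. The rule printed by Tian and Tong fails this criterion and can diverge on a strongly convex problem in one variable. For that rule we find the exact threshold for the product of the initial step size and the Lipschitz constant when the operator is affine. For general monotone Lipschitz operators we locate the threshold within an additive constant less than 2.

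**Keywords:** Variational inequality problem; Fixed point problem; Subgradient extragradient method; Inertial method; Self-adaptive method; Secant

## 1 Introduction

Let $H$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $C\subset H$ be nonempty, closed and convex, with metric projection $P_C$. Given $A:H\to H$, the variational inequality problem asks for $x^*\in C$ with

$$\langle Ax^*,x-x^*\rangle\ge0,\quad\forall x\in C.$$

We write $VI(C,A)$ for its solution set.

For a monotone and $L$-Lipschitz operator, the classical algorithm is the extragradient method of Korpelevich [1]:

$$y_n=P_C(x_n-\lambda Ax_n),\qquad x_{n+1}=P_C(x_n-\lambda Ay_n),\qquad 0<\lambda<1/L.$$

Censor, Gibali and Reich [2] replaced the second projection by a projection onto a half-space. Inertial variants, which follow Alvarez and Attouch [3], start each step from an extrapolated point $w_n=x_n+\alpha(x_n-x_{n-1})$.

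When $L$ is unknown, the step size can be computed from secants of $A$. Yang and Liu [4] used the update

$$\lambda_{n+1}=\min\Big\{\frac{\mu\|x_n-y_n\|}{\|Ax_n-Ay_n\|},\lambda_n\Big\}\tag{1}$$

for a method without inertia, where $\mu\in(0,1)$ is a safety factor. Inertial methods usually test the pair $(w_n,y_n)$ instead; see, for example, [5]. Other methods test consecutive extrapolated points [6], consecutive iterates [7, 8], or two pairs in each iteration [9]. In each case convergence is proved for one chosen rule.

The fixed point problem for $T:H\to H$ asks for a point of $\mathrm{Fix}(T)=\{x:Tx=x\}$. To find a point of $\mathrm{Fix}(T)\cap VI(C,A)$ with $T$ quasi-nonexpansive, Tian and Tong [10] considered

$$\begin{cases}w_n=x_n+\alpha(x_n-x_{n-1}),\\ y_n=P_C(w_n-\lambda_nAw_n),\\ T_n=\{x\in H:\langle w_n-\lambda_nAw_n-y_n,x-y_n\rangle\le0\},\\ z_n=P_{T_n}(w_n-\lambda_nAy_n),\\ x_{n+1}=(1-\beta)w_n+\beta Tz_n.\end{cases}\tag{2}$$

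They allow $\alpha$ and $\beta$ to vary, whereas we keep them constant. Their step size is printed as (1), with $x_n$, but the proof of their Lemma 3.3 uses the secant through $w_n$ and $y_n$. This may be a misprint. It nevertheless leads to a real question, since $x_n$ and $w_n$ are close and the printed rule looks harmless. *Which secants does a step size rule have to test for (2) to converge?*

We answer this question for constant $\alpha,\beta\in(0,1)$ satisfying the usual condition

$$\delta:=\frac{1-\beta}{\beta}(1-\alpha)^2-\alpha(1+\alpha)>0\tag{3}$$

(see [11, (18)]). It includes the range $0<\alpha\le1/4$, $0<\beta\le1/2$ of [10].

Our first result, Theorem 3.5, classifies all rules of the form (1) that test a fixed finite pattern of pairs among the points $x_k,w_k,y_k$. Such a rule guarantees convergence for all sufficiently small $\mu$ exactly when $w_n$ and $y_n$ are joined by tested pairs through points known at the end of iteration $n$. Otherwise it fails for every $\mu$, even with $C=H$ and $A$ the gradient of a smooth strongly convex function. The time restriction matters. Testing $(y_n,y_{n-1})$ and $(w_n,y_{n-1})$ is safe for small $\mu$, but testing $(y_n,y_{n-1})$ and $(w_{n-1},y_n)$ is not.

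In particular, Theorem 3.4 of [10] is false for the algorithm as printed. Example 2 shows this with $H=\mathbb R$ and $T=I$. Our second result, Theorem 3.7, determines how much of that theorem survives. Put

$$R=\frac1\alpha\sqrt{\frac{(1-\mu^2)\delta}{\beta}}.\tag{4}$$

For affine $A$, the threshold for $\lambda_1L$ in (1)–(2) is exactly $\sqrt{1+R^2}$. For general monotone Lipschitz $A$, it lies between $R-\mu$ and $\sqrt{1+R^2}$.

To our knowledge, neither a necessary and sufficient condition on the tested pairs nor this threshold has appeared before. The closest negative result we know is the cycle of the Barzilai–Borwein method in [12], which concerns a different iteration. Our convergence estimates adapt those of [2, 3, 11]. The counterexamples use smooth convex interpolation [13, 14], and orbits on roots of unity were used for the heavy-ball method in [15].

Section 2 collects the tools. Section 3 states the general algorithm and proves both theorems. Section 4 gives explicit examples.

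## 2 Preliminaries

We write $x_n\rightharpoonup x$ for weak convergence. The space $\mathbb C$ is regarded as the Euclidean plane.

**Definition 2.1** A problem $(H,C,A,T)$ is *admissible* if the following hold:

(i) $A$ is monotone and $L$-Lipschitz on $H$, with $L>0$;

(ii) $T$ is quasi-nonexpansive, that is, $\|Tx-p\|\le\|x-p\|$ for all $x\in H$ and $p\in\mathrm{Fix}(T)$;

(iii) $I-T$ is demiclosed at zero, that is, $v_n\rightharpoonup v$ and $v_n-Tv_n\to0$ imply $Tv=v$;

(iv) $\Omega:=\mathrm{Fix}(T)\cap VI(C,A)\ne\emptyset$.

**Lemma 2.2** ([16]) *Let $x,y\in H$ and $t\in\mathbb R$.*

(i) $\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2$.

(ii) *$P_C$ is nonexpansive. For $v\in C$, we have $\langle x-P_Cx,v-P_Cx\rangle\le0$ and $\|P_Cx-v\|^2\le\|x-v\|^2-\|x-P_Cx\|^2$.*

(iii) *If $A$ is monotone and continuous, $q\in C$, and $\langle Av,v-q\rangle\ge0$ for all $v\in C$, then $q\in VI(C,A)$.*

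**Lemma 2.3** ([3]) *Suppose that $\varphi_n,\varepsilon_n\ge0$, $\sum\varepsilon_n<\infty$, $0\le\alpha<1$ and $\varphi_{n+1}\le\varphi_n+\alpha(\varphi_n-\varphi_{n-1})+\varepsilon_n$. Then $\{\varphi_n\}$ converges.*

**Lemma 2.4** (Opial; see [16]) *Let $\emptyset\ne\Omega\subset H$. If $\{\|x_n-p\|\}$ converges for each $p\in\Omega$ and every weak cluster point of $\{x_n\}$ lies in $\Omega$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

**Lemma 2.5** ([13, 14]) *Let $L'>0$, and let $(q_i,f_i,g_i)\in H\times\mathbb R\times H$ be a nonempty, possibly infinite, family with*

$$f_j-f_i-\langle g_i,q_j-q_i\rangle\ge\frac1{2L'}\|g_j-g_i\|^2\quad\text{for all }i,j.$$

*Then there is a convex function $F$ on $H$ with $L'$-Lipschitz gradient such that $\nabla F(q_i)=g_i$ for all $i$.*

*Proof* Put $p_i=q_i-g_i/L'$, $h_i=f_i-\|g_i\|^2/(2L')$ and $h(v)=\sup_i\{h_i+\langle g_i,v-p_i\rangle\}$. The hypothesis says that $h(p_j)=h_j$. Hence $h$ is proper, convex and lower semicontinuous, and $g_j\in\partial h(p_j)$. The Moreau envelope $F(v)=\min_p\{h(p)+\frac{L'}2\|v-p\|^2\}$ has the required properties. □

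## 3 Main results

Throughout this section, $\alpha,\beta\in(0,1)$ satisfy (3), and $\nu=(1-\beta)/\beta$.

Consider symbols $X_k,W_k,Y_k$, $k\in\mathbb Z$. The letter is the *type* of the symbol and $k$ is its *index*. We write $P+n$ for the symbol $P$ with its index increased by $n$. In a run of (2), $[P]$ denotes the corresponding point $x_k$, $w_k$ or $y_k$, when it is defined. The symbols $Y_k$, $X_{k+1}$ and $W_{k+1}$ have *level* $k$, because their points become known in iteration $k$. A *test pattern* is a finite set $E$ of unordered pairs of distinct symbols of level at most $0$.

---

**Algorithm 1** (test pattern $E$)

**Step 1:** Choose $x_0,x_1\in H$, $\lambda_1>0$ and $\mu\in(0,1)$. Set $n=1$.

**Step 2:** Compute $w_n,y_n,z_n,x_{n+1}$ by (2).

**Step 3:** Let $\lambda_{n+1}$ be the minimum of $\lambda_n$ and the numbers

$$\frac{\mu\|[P+n]-[Q+n]\|}{\|A[P+n]-A[Q+n]\|},\qquad\{P,Q\}\in E.$$

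Omit any pair with an undefined point or a zero denominator. Increase $n$ by one and go to Step 2.

---

The rule (1) corresponds to $E=\{\{X_0,Y_0\}\}$.

Let $G$ be the graph on all symbols whose edges are the pairs $\{P+n,Q+n\}$ with $\{P,Q\}\in E$ and $n\in\mathbb Z$. Let $G_k$ be the subgraph induced by the symbols of level at most $k$. We call $E$ **linked** if $W_0$ and $Y_0$ are joined by a path in $G_0$.

We first prove two lemmas for convergence and two for divergence.

**Lemma 3.1** *For an admissible problem, $\{\lambda_n\}$ is non-increasing with limit $\lambda\ge\min\{\lambda_1,\mu/L\}$. For each edge $\{P,Q\}$ of $G$ and all large $n$,*

$$\lambda\|A[P+n]-A[Q+n]\|\le\mu\|[P+n]-[Q+n]\|.$$

*Proof* Every quotient in Step 3 is at least $\mu/L$. For large $n$, the pair $\{P+n,Q+n\}$ is examined in some iteration $m$, and $\lambda\le\lambda_{m+1}$. □

From now on we write

$$d_n=\|x_n-x_{n-1}\|,\qquad u_n=\|w_n-y_n\|,\qquad b_n=\lambda_n\|Aw_n-Ay_n\|.$$

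**Lemma 3.2** *Let the problem be admissible. Suppose that there are constants $c$, $\eta\in[0,1)$ and $\kappa\in[0,\delta/\beta)$ such that*

$$\sum_{n=1}^Nb_n^2\le c+\eta\sum_{n=1}^Nu_n^2+\kappa\sum_{n=1}^Nd_{n+1}^2\quad\text{for all }N.\tag{5}$$

*Then $\{x_n\}$ converges weakly to a point of $\Omega$.*

*Proof* Fix $p\in\Omega$ and put $\varphi_n=\|x_n-p\|^2$. We have $p\in C\subset T_n$, $z_n\in T_n$ and $\langle Ay_n,y_n-p\rangle\ge0$. By Lemma 2.2(ii),

$$\begin{aligned}\|z_n-p\|^2&\le\|w_n-p\|^2-\|w_n-z_n\|^2+2\lambda_n\langle Ay_n,y_n-z_n\rangle\\&=\|w_n-p\|^2-u_n^2-\|z_n-y_n\|^2+2\langle w_n-\lambda_nAy_n-y_n,z_n-y_n\rangle\\&\le\|w_n-p\|^2-u_n^2-\|z_n-y_n\|^2+2b_n\|z_n-y_n\|\\&\le\|w_n-p\|^2-u_n^2+b_n^2.\end{aligned}$$

Since $T$ is quasi-nonexpansive, Lemma 2.2(i) gives

$$\varphi_{n+1}\le\|w_n-p\|^2+\beta(b_n^2-u_n^2)-\nu\|x_{n+1}-w_n\|^2.\tag{6}$$

Moreover,

$$\|w_n-p\|^2=(1+\alpha)\varphi_n-\alpha\varphi_{n-1}+\alpha(1+\alpha)d_n^2,$$

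$$\|x_{n+1}-w_n\|^2\ge(1-\alpha)d_{n+1}^2-\alpha(1-\alpha)d_n^2.$$

Put $\Gamma_n=\varphi_n-\alpha\varphi_{n-1}+\big(\alpha(1+\alpha)+\nu\alpha(1-\alpha)\big)d_n^2$. Then (6) yields

$$\Gamma_{n+1}+\delta d_{n+1}^2\le\Gamma_n+\beta(b_n^2-u_n^2).$$

Summing and using (5), we obtain

$$\Gamma_{N+1}+(\delta-\beta\kappa)\sum_{n=1}^Nd_{n+1}^2+\beta(1-\eta)\sum_{n=1}^Nu_n^2\le\Gamma_1+\beta c.$$

In particular, $\varphi_{N+1}\le\alpha\varphi_N+\Gamma_1+\beta c$. Thus $\{\varphi_n\}$ is bounded and $\{\Gamma_n\}$ is bounded below. It follows that $\sum d_n^2$ and $\sum u_n^2$ are finite, and so is $\sum b_n^2$ by (5). By (6) and Lemma 2.3, $\{\varphi_n\}$ converges.

Since $y_n=P_{T_n}(w_n-\lambda_nAw_n)$, we have $\|z_n-y_n\|\le b_n$. Hence $x_n-w_n$, $x_n-y_n$ and $x_n-z_n$ tend to zero, as does $Tz_n-w_n=(x_{n+1}-w_n)/\beta$. Let $q$ be a weak cluster point of $\{x_n\}$. Then $q\in C$, and $Tq=q$ by demiclosedness. For $v\in C$, monotonicity and Lemma 2.2(ii) give

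$$\lambda_n\langle Av,v-y_n\rangle\ge\lambda_n\langle Ay_n,v-y_n\rangle\ge-(u_n+b_n)\|v-y_n\|.$$

As $\lambda>0$, we get $\langle Av,v-q\rangle\ge0$, so $q\in\Omega$. Lemma 2.4 completes the proof. □

The next lemma describes the components of $G_0$.

**Lemma 3.3** (i) *A finite component of $G_0$ contains at most one symbol of each type.*

(ii) *Suppose that the components of $W_0$ and $Y_0$ in $G_0$ are distinct and both infinite. Then there is $N\ge2$ such that $W_0$ is not joined in $G$ to any $Y_{jN}$, $j\in\mathbb Z$.*

*Proof* Negative shifts map $G_0$ into itself. Suppose that the component of $P$ contains $Q$ and $Q-m$, where $m\ge1$. Shifting a path from $P$ to $Q$ by $-m$ shows that $P$ is joined to $P-m$. Hence $P$ is joined in $G_0$ to every $P-jm$, $j\ge0$. This proves (i).

An infinite component contains two symbols of the same type. So in (ii) there is a common $N\ge2$ such that, in $G_0$, $W_0$ is joined to every $W_{-jN}$ and $Y_0$ is joined to every $Y_{-jN}$, $j\ge0$. By shift invariance, all $Y_{jN}$, $j\in\mathbb Z$, lie in one component of $G$. If $W_0$ belonged to it, there would be a path in $G$ from $W_0$ to $Y_0$. For large $j$, its shift by $-jN$ would lie in $G_0$ and join $W_{-jN}$ to $Y_{-jN}$. Then $W_0$ and $Y_0$ would be joined in $G_0$, a contradiction. □

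For $\zeta\in\mathbb C\setminus\{0\}$, define

$$\omega=1+\alpha-\frac\alpha\zeta,\qquad\tau=\frac{\zeta-(1-\beta)\omega}{\beta}.\tag{7}$$

If $x_n=\zeta^n\xi$, then $w_n=\omega x_n$, and the last line of (2) holds exactly when $Tz_n=\tau x_n$. The following lemma turns a labelling of the graph into a problem with such an orbit.

**Lemma 3.4** *Let $|\zeta|\ge1$ and $0<\gamma<\mu$. Assign to each symbol $P$ a label $e(P)\in[0,\infty)^m$, and define points of $H=\mathbb C\times\mathbb R^m$ by*

$$\pi(X_n)=(\zeta^n,0),\qquad\pi(W_n)=(\omega\zeta^n,0),\qquad\pi(Y_n)=\big((1-\gamma)\omega\zeta^n,-e(W_n)\big).$$

*Assume the following.*

(a) *For all $n$, $\langle e(W_n),e(Y_n)\rangle=0$ and $\max\{\|e(W_n)\|,\|e(Y_n)\|\}\ge2|\tau||\zeta|^n/\gamma$.*

(b) *For some $K$ and all $P,Q$, $\|e(P)\|\le K\|\pi(P)\|$ and $\|e(P)-e(Q)\|\le K\|\pi(P)-\pi(Q)\|$.*

(c) *For each edge $\{P,Q\}$ of $G$, $\|e(P)-e(Q)\|\le(\mu-\gamma)\|\pi(P)-\pi(Q)\|$.*

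*Then there are a Lipschitz gradient $A$ of a strongly convex function, with $A0=0$, and a Lipschitz mapping $T$ with $\|Tv\|\le\|v\|/2$, for which the following holds. Algorithm 1 with $C=H$, $\lambda_1=1$, $x_0=\pi(X_0)$ and $x_1=\pi(X_1)$ has $\lambda_n=1$ and $x_n=\pi(X_n)$ for all $n\ge1$.*

*Proof* Add a symbol $O$ with $\pi(O)=0$ and $e(O)=0$, and write $\bar e(P)=(0,e(P))$. All labels are nonnegative, and the second component of every $\pi(Q)$ is nonpositive. Together with (a), this gives

$$\langle\bar e(P),\pi(P)\rangle=0,\qquad\langle\bar e(P),\pi(Q)\rangle\le0.$$

Set $f_P=\frac\gamma4\|\pi(P)\|^2$ and $g_P=\frac\gamma2\pi(P)+\bar e(P)$. By (b),

$$f_Q-f_P-\langle g_P,\pi(Q)-\pi(P)\rangle\ge\frac\gamma4\|\pi(Q)-\pi(P)\|^2\ge\frac{\gamma\|g_Q-g_P\|^2}{4(K+\gamma/2)^2}.$$

Take $F$ from Lemma 2.5 and put $A=\nabla F+\frac\gamma2I$. Then

$$A\pi(P)=\gamma\pi(P)+\bar e(P),\qquad A0=0.\tag{8}$$

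Put $\sigma=(1-\gamma+\gamma^2)\omega$, which is nonzero because $|\omega|\ge1$. For $v=(v',v'')\in H$, let $Tv$ be the projection of $(\tau v'/\sigma,0)$ onto the ball of radius $\|v\|/2$ about $0$. This projection is Lipschitz in both the point and the radius, so $T$ is Lipschitz.

Suppose that the run agrees with $\pi$ up to $x_n$ and that $\lambda_n=1$. Then $w_n=\pi(W_n)$, and (8) gives $y_n=\pi(Y_n)$. Here $T_n=H$, so

$$z_n=w_n-Ay_n=\big(\sigma\zeta^n,\ \gamma e(W_n)-e(Y_n)\big).$$

By (a), $\|z_n\|\ge2|\tau||\zeta|^n$. Hence $Tz_n=(\tau\zeta^n,0)$ and $x_{n+1}=\pi(X_{n+1})$. By (8) and (c), every quotient in Step 3 is at least $1$, so $\lambda_{n+1}=1$. □

We can now state the classification.

**Theorem 3.5** *Let $\alpha,\beta\in(0,1)$ satisfy (3), and let $E$ be a test pattern.*

(i) *If $E$ is linked, there is $\mu_0>0$, depending only on $E,\alpha,\beta$, with the following property. For every $\mu\in(0,\mu_0)$, every admissible problem and all $x_0,x_1,\lambda_1$, the sequence $\{x_n\}$ of Algorithm 1 converges weakly to a point of $\Omega$.*

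(ii) *If $E$ is not linked, then for every $\mu\in(0,1)$ and $\lambda_1>0$ there are a finite-dimensional admissible problem and initial points for which $\lambda_n\equiv\lambda_1$ and $\{x_n\}$ is either nonconstant and periodic or exponentially unbounded. In this problem $C=H$, $A$ is the gradient of a strongly convex function, and $T$ is Lipschitz with $\|Tv\|\le\|v\|/2$.*

*Proof* (i) Fix a path in $G_0$ from $W_0$ to $Y_0$. Suppose that it has $s$ edges and that all its indices are at least $-r$. Put

$$S_n=\sum_{k=n-r}^{n+1}d_k+\sum_{k=n-r}^nu_k.$$

After a shift by $n$, the path visits only points $x_k,w_k$ with $n-r\le k\le n+1$ and points $y_k$ with $n-r\le k\le n$. Any two of them are within distance $2S_n$. For large $n$ we have $\lambda_n\le2\lambda$, so Lemma 3.1 and the triangle inequality give $b_n\le4s\mu S_n$.

The sum $S_n$ has $2r+3$ terms, and each $d_k$ or $u_k$ occurs in at most $r+2$ of these sums. By the Cauchy–Schwarz inequality, (5) holds with $\eta=\kappa=16s^2\mu^2(2r+3)^2$. Lemma 3.2 applies when

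$$\mu<\mu_0:=\frac{\min\{1,\sqrt{\delta/\beta}\}}{4s(2r+3)}.$$

(ii) Dividing $A$ by $\lambda_1$ reduces the claim to the case $\lambda_1=1$. The problem produced by Lemma 3.4 is admissible, with $\Omega=\{0\}$. It therefore suffices to construct labels satisfying (a)–(c).

*Case 1: the components of $W_0$ and $Y_0$ in $G_0$ are both infinite.*

Take $N$ from Lemma 3.3(ii). Call $P$ and $Q$ equivalent if $P$ is joined in $G$ to $Q+jN$ for some $j\in\mathbb Z$. There are at most $3N$ classes, and $W_n$ is never equivalent to $Y_n$.

Let $\zeta=e^{2\pi i/N}$. Then $|\omega|>1$, so we can choose $\gamma\in(0,\mu)$ with $(1-\gamma)|\omega|>1$. Assign different standard basis vectors of $\mathbb R^{3N}$ to different classes. Let $e(P)$ be $M$ times the vector of the class of $P$, where $M\ge2|\tau|/\gamma$.

Condition (a) holds, and (c) holds because labels agree along edges. The maps $\pi$ and $e$ are $N$-periodic. The first components of the three types lie on circles of the distinct radii $1$, $|\omega|$ and $(1-\gamma)|\omega|$. Thus $\pi$ never vanishes and is injective modulo shifts by $N$, and (b) follows by finiteness. The resulting orbit has period $N\ge2$.

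*Case 2: at least one of the two components is finite.*

Put $Z_k=W_k$ if the component of $W_0$ is finite, and $Z_k=Y_k$ otherwise. Let $\mathcal K_k$ be the component of $Z_k$ in $G_k$, so that $\mathcal K_k=\mathcal K_0+k$.

The sets $\mathcal K_k$ are pairwise disjoint. Indeed, if $j<k$ and $\mathcal K_j$ met $\mathcal K_k$, then $\mathcal K_j\subset\mathcal K_k$. The set $\mathcal K_k$ would contain both $Z_j$ and $Z_k$, contrary to Lemma 3.3(i).

Choose $m$ larger than the absolute value of every index in $\mathcal K_0$. Let $\epsilon_k$ be the standard basis vector of $\mathbb R^m$ numbered by $k$ modulo $m$. Set

$$\gamma=\min\Big\{\frac\mu2,\frac\alpha4\Big\},\qquad M=\frac2{\beta\gamma},\qquad\zeta=\rho:=\frac{4M}\mu>4,$$

and define

$$e(P)=\begin{cases}M\rho^{k+1}\epsilon_k,&P\in\mathcal K_k,\\0,&P\notin\bigcup_k\mathcal K_k.\end{cases}$$

These choices give $1<(1-\gamma)\omega<\omega<2$ and $0<\tau<\rho/\beta$.

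We check (a). One of $W_n,Y_n$ is $Z_n$, whose label has norm $M\rho^{n+1}\ge2\tau\rho^n/\gamma$. The other is not in $\mathcal K_n$, since $E$ is not linked. It either has label zero or lies in some $\mathcal K_k$ with $0<|k-n|<m$. In both cases the two labels are orthogonal.

Next we check (b). Let $v_P>0$ be the first component of $\pi(P)$. These numbers form three disjoint geometric progressions with ratio $\rho$. Hence there is $c_0>0$ with $|v_P-v_Q|\ge c_0\max\{v_P,v_Q\}$ whenever $P\ne Q$. Also $\|e(P)\|\le M\rho^mv_P$. These two bounds imply (b).

Finally we check (c). Consider an edge whose ends have different labels. We may assume that $P\in\mathcal K_k$ and $Q\notin\mathcal K_k$. Then $Q$ has level $l>k$, since otherwise the edge would lie in $G_k$. Moreover, $Q$ lies in no $\mathcal K_j$. Such a $j$ would satisfy $j\ge l>k$, and the edge would put $P$ in $\mathcal K_j$ as well. Therefore

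$$\|e(P)-e(Q)\|=M\rho^{k+1}.$$

We claim that $\|\pi(P)-\pi(Q)\|\ge\rho^{k+2}/2$. There are two possibilities.

- If $Q$ is $X_{l+1}$ or $W_{l+1}$, then $v_Q\ge\rho^{k+2}$, whereas $v_P\le2\rho^{k+1}$.
- If $Q=Y_l$, then $Z_l=W_l$, because $Q\notin\mathcal K_l$. The second component of $\pi(Q)$ has norm $M\rho^{l+1}\ge M\rho^{k+2}$, whereas that of $\pi(P)$ has norm at most $M\rho^{k+1}$.

As $\rho>4$ and $M>1$, the claim holds in both cases. Consequently,

$$\frac{\|e(P)-e(Q)\|}{\|\pi(P)-\pi(Q)\|}\le\frac{2M}\rho=\frac\mu2\le\mu-\gamma.$$

Lemma 3.4 now gives an orbit with $\|x_n\|=\rho^n$. □

We turn to the rule (1). It is not linked, so it needs a restriction on $\lambda_1L$. For affine operators, the following inequality gives the best restriction.

**Lemma 3.6** *Let $\Lambda>1$, $\mu\in(0,1)$ and $K=(\Lambda^2-1)/(1-\mu^2)$. Let $B$ be linear with $\|B\|\le\Lambda$. If $\|Bs\|\le\mu\|s\|$, then*

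$$\|Bu\|^2\le\|u\|^2+K\|u-s\|^2\quad\text{for all }u\in H.$$

*Proof* The forms $|v|_1^2=\|Bv\|^2/\Lambda^2$ and $|v|_0^2=\|v\|^2-|v|_1^2$ are positive semidefinite. Put $t=K/(\mu^2(K+1))$. We have

$$K-(\Lambda^2-1)=K\mu^2,\qquad t(\Lambda^2-\mu^2)=\frac{K(1-\mu^2)}{\mu^2}.$$

Expanding in the two forms separately, we obtain

$$\begin{aligned}&K\|u-s\|^2+\|u\|^2-\|Bu\|^2\\&\quad=t\big(\mu^2\|s\|^2-\|Bs\|^2\big)+(K+1)\Big|u-\frac K{K+1}s\Big|_0^2+K\Big|\mu u-\frac s\mu\Big|_1^2.\end{aligned}$$

The right-hand side is nonnegative. □

**Theorem 3.7** *Let $\alpha,\beta\in(0,1)$ satisfy (3), let $\mu\in(0,1)$, and define $R$ by (4). Consider the iteration (2) with the rule (1).*

(i) *For an admissible problem with $\lambda_1L<R-\mu$, the sequence $\{x_n\}$ converges weakly to a point of $\Omega$.*

(ii) *If $A$ is also affine, the same conclusion holds whenever $\lambda_1L<\sqrt{1+R^2}$.*

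(iii) *Let $\Lambda>\sqrt{1+R^2}$ and $\lambda_1>0$. There are a subspace $C\subset\mathbb R^6$, a skew-symmetric matrix $A$ with $\lambda_1\|A\|\le\Lambda$, a matrix $T$ with $\|T\|<1$, and initial points such that $\lambda_n\equiv\lambda_1$ and $\|x_n\|\to\infty$.*

*Proof* Put $\Theta=\delta/(\beta\alpha^2)=R^2/(1-\mu^2)$.

(i) Choose $\mu'>\mu$ and $t\in(\mu'^2,1)$ with $(\lambda_1L+\mu')^2<(1-t)\Theta$. By Lemma 3.1, for large $n$,

$$b_n\le\lambda_1L\alpha d_n+\mu'\|x_n-y_n\|\le(\lambda_1L+\mu')\alpha d_n+\mu'u_n.$$

Hence

$$b_n^2\le\frac{\mu'^2}tu_n^2+\frac{(\lambda_1L+\mu')^2\alpha^2}{1-t}d_n^2,$$

and Lemma 3.2 applies.

(ii) Let $A_0$ be the linear part of $A$. Choose $\Lambda>\max\{1,\lambda_1L\}$ and $\mu'\in(\mu,1)$ such that $K=(\Lambda^2-1)/(1-\mu'^2)<\Theta$. Then choose $t>1$ with $t\lambda_1L\le\Lambda$ and $t\mu<\mu'$.

For large $n$, Lemma 3.1 shows that $B=t\lambda_nA_0$ satisfies $\|B(x_n-y_n)\|\le\mu'\|x_n-y_n\|$. Apply Lemma 3.6 with $\mu'$, $u=w_n-y_n$ and $s=x_n-y_n$. It gives

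$$t^2b_n^2\le u_n^2+K\alpha^2d_n^2.$$

Lemma 3.2 applies with $\eta=t^{-2}$ and $\kappa=K\alpha^2<\delta/\beta$.

(iii) By scaling, we may assume that $\lambda_1=1$. Fix $\ell$ with $\sqrt{1+R^2}<\ell<\Lambda$, and put

$$K=\frac{\ell^2-1}{1-\mu^2}>\Theta,\qquad c_1=-K,\qquad c_2=\frac1{1-\mu^2},\qquad\xi_2=1-\mu^2.$$

We need $\xi_1>0$ such that

$$(\ell^2-\mu^2)(c_2-1)^2\xi_2^2<\mu^2(c_1-1)^2\xi_1^2,\tag{9}$$

$$(\ell^2-1)c_2^2\xi_2^2-c_1^2\xi_1^2>\Theta(\xi_1^2+\xi_2^2).\tag{10}$$

When $\xi_1^2=\mu^2(1-\mu^2)/(K+1)$, the two sides of (9) are equal, and the left side of (10) equals $K(\xi_1^2+\xi_2^2)$. A slightly larger $\xi_1$ therefore satisfies both inequalities.

Let $H=\mathbb C^3$, $C=\mathbb C^2\times\{0\}$ and $\xi=(\xi_1,\xi_2,0)$. For small $\theta>0$, put $\varepsilon_j=\alpha\theta c_j$ and

$$A(v_1,v_2,v_3)=(i\varepsilon_1v_1,\ i\varepsilon_2v_2-\ell v_3,\ \ell v_2).$$

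This operator is skew-symmetric, and $\|A\|\le\ell+\max_j|\varepsilon_j|\le\Lambda$ for small $\theta$.

Suppose that $x_k=\zeta^k\xi$ for $k\le n$ and that $\lambda_n=1$, where $|\zeta|\ge1$. With the notation (7),

$$y_n=\zeta^n\omega\big((1-i\varepsilon_1)\xi_1,\ (1-i\varepsilon_2)\xi_2,\ 0\big).$$

The outer normal of $T_n$ is $(0,0,-\ell\zeta^n\omega\xi_2)$. The third coordinate of $w_n-Ay_n$ is $-\ell\zeta^n\omega(1-i\varepsilon_2)\xi_2$, so projecting onto $T_n$ subtracts exactly this normal. Thus $z_n=\zeta^nz_*$, where

$$z_*=\omega\big((1-i\varepsilon_1-\varepsilon_1^2)\xi_1,\ (1-i\varepsilon_2-\varepsilon_2^2)\xi_2,\ i\ell\varepsilon_2\xi_2\big).$$

Also $x_n-y_n=\zeta^ns_*$, where $s_*$ has coordinates $\big(1-\omega(1-i\varepsilon_j)\big)\xi_j$ for $j=1,2$ and third coordinate zero. We will choose $\zeta$ so that

$$\|As_*\|<\mu\|s_*\|,\qquad|\tau|\|\xi\|<\|z_*\|.\tag{11}$$

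First take $\zeta=e^{i\theta}$. Then $\omega=1+i\alpha\theta+O(\theta^2)$, and the first two coordinates of $s_*$ are $i\alpha\theta(c_j-1)\xi_j+O(\theta^2)$. By (9), the first inequality in (11) holds for small $\theta$.

For the second, note that

$$|\omega|^2=1+\alpha(1+\alpha)|\zeta-1|^2,\qquad\zeta-\omega=(\zeta-1)(1-\alpha/\zeta).$$

Applying Lemma 2.2(i) to $\zeta=(1-\beta)\omega+\beta\tau$, we find

$$\beta(|\tau|^2-|\omega|^2)=1-|\omega|^2+\nu|\zeta-\omega|^2=\delta\theta^2+O(\theta^4).$$

Since $|1-i\varepsilon-\varepsilon^2|^2=1-\varepsilon^2+\varepsilon^4$, it follows that

$$\|z_*\|^2-|\tau|^2\|\xi\|^2=\alpha^2\theta^2\big[(\ell^2-1)c_2^2\xi_2^2-c_1^2\xi_1^2-\Theta\|\xi\|^2\big]+O(\theta^4).$$

By (10), this is positive for small $\theta$.

Fix such a $\theta$. By continuity, (11) still holds for $\zeta=\rho e^{i\theta}$ with some $\rho>1$. For this $\zeta$, let $T$ be the complex-linear map that sends $z_*$ to $\tau\xi$ and vanishes on the orthogonal complement of $\mathbb Cz_*$. Then $\|T\|<1$, and the problem is admissible with $\Omega=\{0\}$. Starting from $x_0=\xi$ and $x_1=\zeta\xi$, induction gives $x_n=\zeta^n\xi$ and $\lambda_n=1$ for all $n\ge1$. □

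**Remark 3.8** Let $\Lambda^*$ be the supremum of all $\Lambda$ such that $\lambda_1L\le\Lambda$ guarantees weak convergence of (1)–(2) to a solution on all admissible problems. Theorem 3.7 gives

$$R-\mu\le\Lambda^*\le\sqrt{1+R^2}.$$

The two bounds differ by less than $2$. For fixed $\beta$ and $\mu$, they imply

$$\Lambda^*\sim\frac{\sqrt{(1-\mu^2)(1-\beta)}}{\alpha\beta}\quad\text{as }\alpha\to0.$$

Thus the printed rule tolerates a scaled initial step $\lambda_1L$ of order $1/\alpha$, and no more.

## 4 Numerical examples

All the values below come from closed formulas.

**Example 1** Theorem 3.5 reduces the analysis of a rule to an inspection of its graph.

| Pairs tested in iteration $n$ | Linked? | Reason |
|---|---|---|
| $(w_n,y_n)$ | Yes | Direct edge |
| $(x_n,y_n)$ | No | $W_0$ is isolated |
| $(x_n,y_n)$, $(x_n,w_n)$ | Yes | Path $W_0,X_0,Y_0$ |
| $(x_n,y_n)$, $(x_n,x_{n-1})$, $(w_n,w_{n-1})$, $(y_n,y_{n-1})$ | No | No edge joins type $W$ to another type |
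| $(y_n,y_{n-1})$, $(w_n,y_{n-1})$ | Yes | Path $W_0,Y_{-1},Y_0$ |
| $(y_n,y_{n-1})$, $(w_{n-1},y_n)$ | No | The only neighbour of $W_0$ is $Y_1$ |

In the first row, Lemmas 3.1 and 3.2 apply with $\kappa=0$ for every $\mu\in(0,1)$. This is the standard result, and it shows that replacing $x_n$ by $w_n$ in (1) repairs [10, Theorem 3.4] for constant parameters. In the last row, $W_0$ and $Y_0$ are joined in $G$, but only through a later iteration.

**Example 2** The rule (1) can fail without any help from $T$. Let $H=C=\mathbb R$ and $T=I$. Fix $\alpha,\beta,\mu\in(0,1)$, $\lambda_1>0$ and $\gamma\in(0,\mu)$. For $\rho>2$, put

$$\omega=1+\alpha-\frac\alpha\rho,\qquad D=\frac{\rho-\omega}{\beta\gamma}.$$

Define $S$ on $[0,\infty)$ by $S(0)=0$ and

$$S(v)=D\rho^k\quad\text{on }I_k=\big[(1+\alpha/4)\rho^k,\ (1+\alpha/8)\rho^{k+1}\big],\qquad k\in\mathbb Z,$$

with affine interpolation on the gaps. Let

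$$\lambda_1Av=\begin{cases}v+S(v),&v\ge0,\\\gamma v,&v<0.\end{cases}$$

This function is continuous and has only three slopes, all positive. Hence $A$ is the Lipschitz derivative of a strongly convex function, and $\Omega=\{0\}$.

Suppose that $x_{n-1}=\rho^{n-1}$, $x_n=\rho^n$ and $\lambda_n=\lambda_1$. Then $x_n$ is interior to $I_{n-1}$, and $w_n=\omega\rho^n$ is interior to $I_n$. Therefore

$$y_n=-D\rho^n,\qquad x_{n+1}=w_n+\beta\gamma D\rho^n=\rho^{n+1}.$$

The tested slope satisfies

$$\lambda_1\frac{|Ax_n-Ay_n|}{|x_n-y_n|}=\frac{1+D/\rho+\gamma D}{1+D}.\tag{12}$$

This tends to $\gamma<\mu$ as $\rho\to\infty$. For large $\rho$, the step size therefore never changes, and $x_n=\rho^n$.

The divergence occurs for an open set of initial points. Write $x_n=\rho^n+\varepsilon_n$. As long as $x_n\in I_{n-1}$, $w_n\in I_n$ and $\lambda_n=\lambda_1$, the point $y_n$ is unchanged and

$$\varepsilon_{n+1}=\varepsilon_n+\alpha(\varepsilon_n-\varepsilon_{n-1}).$$

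Hence $|\varepsilon_n|\le|\varepsilon_1|+\alpha|\varepsilon_1-\varepsilon_0|/(1-\alpha)$ for $n\ge1$. If $\varepsilon_0$ and $\varepsilon_1$ are small, the two inclusions persist and the tested slope stays below $\mu$.

**Example 3** The experiments in [10] use $\alpha=1/4$, $\beta=1/2$, $\mu=1/2$ and initial step size $1/7$. For these values, $\delta=1/4$ and $R^2=6$.

The rule (1) is therefore safe on all admissible problems when $\lambda_1L<\sqrt6-1/2\approx1.949$. For affine operators, the exact threshold is $\sqrt7\approx2.646$. Example 2 of [10] has $\lambda_1L=2/7$ and lies in the safe range.

With the same parameters, take $\gamma=1/4$ and $\rho=5$ in Example 2 above. Then $\omega=1.2$ and $D=30.4$, and the quotient (12) is $14.68/31.4<1/2$. The printed algorithm produces $x_n=5^n$.

## 5 Conclusion

For the iteration (2) with constant positive parameters satisfying (3), we have characterized the finite patterns of secants among $x_k,w_k,y_k$ that guarantee convergence for small $\mu$. They are the patterns that join $w_n$ to $y_n$ without using a later iteration. The rule printed in [10] is not one of them. Its threshold for $\lambda_1L$ is $\sqrt{1+R^2}$ for affine operators and is within $2$ of this value in general.

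Several questions remain open. We have not optimized $\mu_0$, found the exact nonlinear threshold $\Lambda^*$, or decided the affine case at equality. The counterexamples in Theorems 3.5(ii) and 3.7(iii) use the mapping $T$, so the classification and the threshold may be different when $T=I$.

## References

1. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Èkon. Mat. Metody **12**, 747–756 (1976)
2. Censor, Y., Gibali, A., Reich, S.: The subgradient extragradient method for solving variational inequalities in Hilbert space. J. Optim. Theory Appl. **148**, 318–335 (2011)
3. Alvarez, F., Attouch, H.: An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. Set-Valued Anal. **9**, 3–11 (2001)
4. Yang, J., Liu, H.: Strong convergence result for solving monotone variational inequalities in Hilbert space. Numer. Algorithms **80**, 741–752 (2019)
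5. Tan, B., Fan, J., Li, S.: Self adaptive inertial extragradient algorithms for solving variational inequality problems. arXiv:2006.04287
6. Maingé, P.E., Gobinddass, M.L.: Convergence of one-step projected gradient methods for variational inequalities. J. Optim. Theory Appl. **171**, 146–168 (2016)
7. Malitsky, Y.: Golden ratio algorithms for variational inequalities. Math. Program. **184**, 383–410 (2020)
8. Ou, H., Themelis, A., Latafat, P.: An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity. arXiv:2609.15936
9. Shen, L., Kılınç-Karzan, F.: Parameter-free non-ergodic extragradient algorithms for solving monotone variational inequalities. arXiv:2604.07662
10. Tian, M., Tong, M.: Self-adaptive subgradient extragradient method with inertial modification for solving monotone variational inequality problems and quasi-nonexpansive fixed point problems. J. Inequal. Appl. **2019**, 7 (2019)
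11. Maulén, J.J., Fierro, I., Peypouquet, J.: Inertial Krasnoselskii-Mann iterations. arXiv:2210.03791
12. Burdakov, O., Dai, Y.-H., Huang, N.: Stabilized Barzilai-Borwein method. arXiv:1907.06409
13. Taylor, A.B., Hendrickx, J.M., Glineur, F.: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. **161**, 307–345 (2017)
14. Azagra, D., Mudarra, C.: An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces. J. Math. Anal. Appl. **446**, 1167–1182 (2017)
15. Goujaud, B., Taylor, A., Dieuleveut, A.: Provable non-accelerations of the heavy-ball method. arXiv:2307.11291
16. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
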